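# Strategy Derivation from Arbitrary Lifting Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A progress measure algorithm for parity games may lift vertices in any order, and it ends with a winning strategy for player Even only. Gazda and Willemse obtained Odd's strategy in the same pass of Small Progress Measures (SPM) by restricting the order. We show that the strategy can instead be read off a run over which one has no control. For SPM with $n$ vertices and $d$ priorities, an observer with $O(nd)$ words of memory maintains it online, with constant-factor overhead. For $3\le d\le n^{1-\varepsilon}$, this much memory is necessary for deterministic observers that learn Odd's edges only from the run. For the succinct progress measures of Jurdziński and Lazić, we extract the strategy offline, in time linear in the size of a stored log of the run.

## 1 Introduction

In a parity game, players Even and Odd move a token through a directed graph whose vertices carry priorities. The least priority visited infinitely often decides who wins. In verification and synthesis, the two players' winning strategies serve as controllers and counterexamples, so a solver should deliver both.

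Lifting algorithms treat the players unequally. SPM [10] and its quasi-polynomial successor [11] raise a labelling of the vertices until it is stable. The final labelling yields a strategy for Even, but assigns the single value $\top$ to all of Odd's winning region. The usual remedy is a second run on the dual game.

Gazda and Willemse [7] avoid the second run for SPM. They determine a winning move at the first vertex to reach $\top$, and then confine the lifting to a subgame until a dominion has been resolved. This gives up the free choice of lifting policy, which can be expensive. On some games, both their algorithm and the dual run need exponentially many lifts, while round-robin lifting needs linearly many (Example 2). We therefore ask:

> *Can a positional winning strategy for Odd be read off every lifting sequence, at about the cost of producing that sequence?*

Our *first* contribution is a positive answer for SPM (Section 3). A short procedure, called after each lift, maintains a dominion containing all vertices of measure $\top$, together with a winning strategy on it. It never alters a measure or chooses a lift. The main algorithmic result of [7] thus holds for every policy, and run by run.

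Our *second* contribution is a lower bound on the memory of such observers (Section 4). There we also show that $\lfloor d/2\rfloor$ memory states suffice, and can be necessary, for Odd to enforce the play values introduced in [7]. The strategy given in [7] for this purpose consults the entire lifting history.

Our *third* contribution is a positive answer for succinct progress measures (Section 5). The pigeonhole argument available for SPM fails there, because a succinct counter can overflow without any cycle being closed. We use medians of crossing times to select one lift for each vertex. The successors responsible for the selected lifts form a winning strategy. This procedure needs the stored log, which can have quasi-polynomial size. To our knowledge, Odd's strategy in this setting has so far required solving further games.

Several ingredients have precedents in nested fixpoint iteration, where the order of evaluation is prescribed. Bruse, Falk and Lange [2] extract strategies from time-stamped decisions. Hofmann, Neukirchen and Rueß [9] keep a strategy for each recursion depth, and van Dijk and Rubbens [4] freeze strategies to protect them from being overwritten. Benerecetti et al. [1] maintain information about the opponent during lifting, using different measures and a different update algorithm. Our halving argument is inspired by [11, 12].

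Parity games have recently been shown to be solvable in polynomial time. Comin [3], building on work of OpenAI and of Hajiaghayi and Mittal, gives a bound of $O(m+n^{40}(d+1))$ operations for games with $m$ edges. Our results concern the cost of strategy derivation relative to a given run, and do not improve that general bound.

## 2 Preliminaries

### 2.1 Parity Games

A parity game has a set $V$ of $n$ vertices, each owned by Even or Odd, a set of $m$ edges, and a priority function $\mathcal P:V\to\{0,\dots,d-1\}$. Every vertex $v$ has a nonempty set $v^\bullet$ of successors. We write $V_p$ and $V_{\ge p}$ for the vertices of priority $p$ and of priority at least $p$.

Let $h=\lfloor d/2\rfloor$, and let $\eta\ge1$ be the number of vertices of odd priority. The *depth* of a vertex is $\mathrm{dep}(v)=\lceil\mathcal P(v)/2\rceil\le h$.

A cycle is *odd* if its least priority is odd. Let $D\subseteq V$, and retain one outgoing edge at each Odd vertex of $D$ and all outgoing edges at each Even vertex of $D$. Suppose that no retained edge leaves $D$ and that all retained cycles are odd. Then $D$ is an *Odd-dominion*, and the chosen edges are a positional winning strategy on it.

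### 2.2 Lifting over an Ordered Tree

We describe both algorithms in terms of trees, as in [5, 11]. Let $T$ be a finite ordered tree with all leaves at depth $h$. Let $T_i$ consist of its nodes of depth $i$, ordered from left to right, followed by a greatest element $\top$.

For $x\in T_i$, we write $x^+$ for the next element of $T_i$, $x|_j$ for the ancestor of depth $j$, and $\underline x$ for the leftmost leaf below $x$. All three operations fix $\top$. For a *measure* $\rho:V\to T_h$, an edge $v\to w$ and $j=\mathrm{dep}(v)$, put

$$
\mathrm{Prog}(\rho,v,w)=
\begin{cases}
\underline{\rho(w)|_j}&\text{if }\mathcal P(v)\text{ is even},\\[2pt]
\underline{(\rho(w)|_j)^+}&\text{if }\mathcal P(v)\text{ is odd}.
\end{cases}
$$

A *run* starts with the measure $\rho_0$ that maps every vertex to the least leaf. Step $t$ *lifts* one vertex $v_t$. Its value is replaced by the minimum (if Even owns it) or the maximum (if Odd owns it) of $\mathrm{Prog}(\rho_{t-1},v_t,w)$ over $w\in v_t^\bullet$, and this must be a strict increase. Thus $\rho_t(v)$ is always $\top$ or the leftmost leaf of a node of depth $\mathrm{dep}(v)$. A run is *complete* if no further lift is possible.

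The *witness set* $W_t$ is $v_t^\bullet$ if Even owns $v_t$. Otherwise it consists of one successor attaining the maximum, with ties broken arbitrarily. The *log* is the sequence of triples $(v_t,\rho_t(v_t),W_t)$. A witness set is stored in one word, since $v_t^\bullet$ need not be copied.

**Proposition 1** ([10]; [11, Lemma 2 and Theorem 5]). *After a complete run, Even wins from every vertex of measure less than $\top$ by always moving to a successor of least measure.*

We need two properties of witnesses.

**Lemma 1.** *Let $v=v_t$ and $w\in W_t$.*

- *(a) If $\mathcal P(v)$ is even, then $\rho_{t-1}(w)\ge\rho_t(v)$.*
- *(b) If $x$ is a node of depth at most $\mathrm{dep}(v)$ and $\rho_t(v)>\underline x$, then $\rho_{t-1}(w)\ge\underline x$.*

*Proof.* For either owner, $\mathrm{Prog}(\rho_{t-1},v,w)\ge\rho_t(v)$. If $\mathcal P(v)$ is even, the left side is at most $\rho_{t-1}(w)$, which gives both claims.

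Let $\mathcal P(v)$ be odd, $j=\mathrm{dep}(v)$ and $\alpha=\underline x$. Then $\alpha$ is the leftmost leaf of $\alpha|_j$. So $\rho_{t-1}(w)<\alpha$ would imply $\rho_{t-1}(w)|_j<\alpha|_j$, and hence $\mathrm{Prog}(\rho_{t-1},v,w)\le\alpha$, a contradiction. ∎

## 3 Strategy construction for player Odd in SPM

SPM uses the tree whose nodes of depth $i$ are the tuples $(a_1,\dots,a_i)$ with $0\le a_j\le|V_{2j-1}|$, ordered lexicographically. Keeping only the last witness of each vertex does not give a winning strategy.

**Example 1** (from [7]). Odd owns vertices $v_4,v_5,v_6$ of priorities $2,0,1$, with edges $v_4\to v_5$, $v_4\to v_6$, $v_5\to v_6$ and $v_6\to v_4$. In the run $v_6,v_4,v_6,v_5,v_4$, the last lift of $v_4$ may have witness $v_5$. This edge closes a cycle through priority 0.

### 3.1 Key observation

In Example 1, the witness of $v_4$ is still correct when $v_6$ reaches $\top$. It should be saved at that moment, although $v_4$ itself has not yet reached $\top$.

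We do this at every depth of the tree. When a vertex moves beyond a node $x$ of depth $i$, we search along the witnesses stored for depth $i+1$. For the vertices encountered that are still inside $x$, we copy these witnesses to depth $i$.

The search must not meet a vertex inside $x$ of priority at most $2i$. All such vertices sit in the first child of $x$. The search can move left only at a vertex of priority $2i+1$, and only by one child. There are too few of these vertices for it to reach the first child.

### 3.2 The observer

For each vertex $u$, the observer stores:

- a set $s_i(u)$ for each $i\le\mathrm{dep}(u)$, initially empty;
- an element $\gamma_i(u)\in T_i$ for each $i<\mathrm{dep}(u)$, initially the least one.

For $i\ge\mathrm{dep}(u)$, we let $\gamma_i(u)$ denote $\rho(u)|_i$, where $\rho$ is the current measure. After step $t$ we call $\mathrm{Observe}(v_t,W_t)$.

**Algorithm 1.**

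```
Observe(v, W):
    s_dep(v)(v) ← W
    for i = dep(v) − 1 down to 0:
        Promote(i, v, ρ(v)|_i)

Promote(i, u, y):
    if γ_i(u) < y:
        γ_i(u) ← y
        s_i(u) ← s_{i+1}(u)
        for w in s_i(u):
            Promote(i, w, y)
```

When the test succeeds, we say that $u$ is *promoted* at depth $i$.

### 3.3 Correctness of the observer

Let $G_i$ be the graph on $V_{\ge2i}$ with an edge $u\to w$ whenever $w\in s_i(u)$.

**Lemma 2.** *Only vertices of depth greater than $i$ are promoted at depth $i$, so Algorithm 1 is well defined. After each call of Observe, the following hold for all $0\le i\le h$ and all $u$.*

- *(I1) $\rho(u)|_i\le\gamma_i(u)\le(\rho(u)|_i)^+$.*
- *(I2) If $\mathcal P(u)\ge2i$ and $w\in s_i(u)$, then $\gamma_i(w)\ge\gamma_i(u)$.*
- *(I3) Every cycle of $G_i$ is odd.*
- *(I4) If $i\le\mathrm{dep}(u)$ and $\gamma_i(u)$ is not least in $T_i$, then $s_i(u)$ is the witness set of a lift of $u$.*

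*Proof.* We start with an observation. Suppose that $\gamma_i$ is strictly raised to a common value $y$ on a set $U$, and that $\gamma_i$ and $s_i$ are unchanged outside $U$. If (I2) holds before and after, then

$$\text{every cycle of the new }G_i\text{ lies inside }U\text{ or avoids }U.\tag{1}$$

Indeed, by (I2), $\gamma_i$ equals $y$ all along a cycle that meets $U$. A vertex outside $U$ on this cycle already had value $y$ and the same outgoing edges. Its successor on the cycle therefore already had value at least $y$, and is also outside $U$. Continuing round the cycle gives a contradiction.

The invariants hold initially. Consider a lift of $v$. We re-establish them by downward induction on $i$.

*Case $i\ge\mathrm{dep}(v)$.* Here $\gamma_i(v)$ strictly increases, and (I1) and (I4) are immediate. If $\mathcal P(v)<2i$, then $v$ is not in $G_i$, and (I2) and (I3) persist. If $\mathcal P(v)=2i$, Lemma 1(a) gives (I2) and shows that $v\notin s_i(v)$. Then (I3) follows from (1) with $U=\{v\}$.

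*Case $i<\mathrm{dep}(v)$.* Let $y=\rho(v)|_i$. If $\gamma_i(v)\ge y$, nothing changes at depth $i$ and the invariants persist. Otherwise $y=x^+$ for a node $x$.

Put $q=|V_{2i+1}|$. Among the $q+1$ elements

$$(x,1),\ \dots,\ (x,q),\ (x,q)^+$$

of $T_{i+1}$, choose an element $z$ that differs from $\rho(u)|_{i+1}$ for every $u\in V_{2i+1}$. Let

$$Z=\{u:\gamma_{i+1}(u)\ge z\}.$$

Then $v\in Z$, because $\rho(v)|_{i+1}\ge(x,q)^+$. Consider any $u\in Z$.

- If $\mathcal P(u)\le2i$, then $\gamma_{i+1}(u)=\rho(u)|_{i+1}$ is $\top$ or ends in 0, and it exceeds $(x,0)$. Hence $\gamma_i(u)\ge y$, and $u$ is not promoted.
- If $\mathcal P(u)=2i+1$, then $\rho(u)|_{i+1}>z$ by the choice of $z$. Lemma 1(b), applied to the last lift of $u$, and (I1) at depth $i+1$ give $s_{i+1}(u)\subseteq Z$.
- If $\mathcal P(u)\ge2i+2$, then $s_{i+1}(u)\subseteq Z$ by (I2) at depth $i+1$.

The search thus stays in $Z$, and the set $U$ of promoted vertices lies in $Z\cap V_{\ge2i+1}$. This proves the first assertion of the lemma. Invariant (I4) is inherited from depth $i+1$, since $z$ is not least.

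For $u\in Z$, (I1) at depth $i+1$ gives $(\rho(u)|_{i+1})^+\ge z>(x,0)$. Therefore

$$\rho(u)|_i\ge x\qquad\text{for all }u\in Z.\tag{2}$$

This gives the upper bound in (I1) on $U$. The lower bound could fail only at $v$, where the promotion restores it.

Invariant (I2) holds on $U$ because of the recursive calls, and elsewhere because $\gamma_i$ only increases. By (1), any new cycle lies inside $U$, so it follows $s_{i+1}$ within $V_{\ge2i+1}$. Either it contains priority $2i+1$, or it is a cycle of $G_{i+1}$. In both cases it is odd. ∎

### 3.4 Running time

We count operations on words that hold a vertex, a counter or a pointer.

**Lemma 3.** *Algorithm 1 can be implemented with $O(nd)$ words and total time $O(nd+d\sum_t|v_t^\bullet|)$.*

*Proof.* By (I4), no vertex is promoted before its first lift. By (I1), a vertex is promoted at most twice per depth while its measure stays fixed. Hence there are $O(h\sum_t|v_t^\bullet|)$ calls of Promote. It remains to perform each test in constant amortised time.

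By (I1), one bit suffices to represent $\gamma_i(u)$ relative to $\rho(u)|_i$. When $v$ is lifted, one scan of its old and new tuples determines, for every $i$, whether the new prefix of length $i$ equals the old one, is its successor, or is larger still. This settles the outermost tests and the new bits of $v$ in time $O(h)$.

By (2), a recursive test succeeds exactly when $\rho(u)|_i=x$ and the bit says that $\gamma_i(u)=\rho(u)|_i$. To test equality with $x$, maintain the subtree of $T$ spanned by the current measures, with reference counts and sorted doubly linked lists of children. Each vertex points to all ancestors of its measure. This takes $O(nh)$ words.

A new measure other than $\top$ follows the path of a successor's measure, possibly moves to a next sibling, and then descends through first children. It can therefore be inserted in time $O(h)$, after which the old measure is removed.

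The predecessor $x$ of $\rho(v)|_i$ is the root if $i=0$. Otherwise it is either the preceding sibling of $\rho(v)|_i$, or the last child of the predecessor of $\rho(v)|_{i-1}$. All these predecessors are thus located, or found to be absent from the subtree, in total time $O(h)$. Each recursive test is then a pointer comparison and a bit test. ∎

**Theorem 1.** *Let Algorithm 1 observe any run of SPM. After every step, $D=\{u:\gamma_0(u)=\top\}$ is an Odd-dominion containing all vertices of measure $\top$, and $s_0$ gives a positional winning strategy on $D$. If the run is complete, $D$ is Odd's winning region. The observer uses $O(nd)$ words and time $O(nd+d\sum_t|v_t^\bullet|)$.*

*Proof.* Apply Lemma 2 with $i=0$. By (I1), $D$ contains the vertices of measure $\top$. By (I4), $s_0$ retains one edge at each Odd vertex of $D$ and all edges at each Even vertex of $D$. These edges stay in $D$ by (I2), and their cycles are odd by (I3). The remaining claims follow from Proposition 1 and Lemma 3. ∎

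These are also the time and space bounds for carrying out the lifts themselves on explicit tuples. The next example shows that both earlier methods can be exponentially slower.

**Example 2.** For $h\ge2$, let Odd own the following $2h+3$ vertices:

- $v$, of priority 1, with a self-loop;
- $z$, of priority 0, with an edge to $v$;
- $u$ and $u'$, of priorities $2h-1$ and $2h$, each with a self-loop and an edge to $z$;
- one further vertex of each priority $2,\dots,2h$, with an edge to $z$.

Round-robin lifting takes $v$ to $\top$ in two rounds, $z$ in three, and all vertices in four.

As long as $\rho(z)\ne\top$, each lift advances $u$ by one leaf, and there are at least $2^h$ leaves. The first vertex to reach $\top$ is $u$ or $v$. If it is $v$, the algorithm of [7] confines lifting to $\{u,u'\}$ until $u$ reaches $\top$. That algorithm therefore always performs at least $2^h$ lifts.

In the dual game, obtained by exchanging the owners and adding one to all priorities, $u'$ advances by at most one leaf per lift. It must overtake $z$, whose final measure is at least $(1,0,\dots,0)$. Every complete dual run thus also has at least $2^h$ lifts.

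## 4 Memory requirements

### 4.1 Observers

With access to the whole game and unlimited time, one could ignore the run altogether. We therefore consider *log observers*. A log observer is deterministic. It knows the vertices, their owners and priorities, and the edges leaving Even's vertices. It reads the log of a complete run once, and then outputs a positional strategy that wins on Odd's winning region. Algorithm 1 is a log observer using $O(nd\log n)$ bits when $d\le n$.

**Theorem 2.** *Let $1\le h\le n/10$. A log observer that is correct for all complete SPM runs on games with $n$ vertices and priorities $0,\dots,2h$ needs $\Omega(nh\log(n/h))$ bits of memory.*

*Proof.* Put $r=\lfloor n/(2h)\rfloor-2\ge3$ and $k=n-2-h(r+2)\ge n/2-2$. For a function $f:[k]\times[h]\to[r]$ and an index $q\in[h]$, define the following game. Here $j\in[k]$, $i\in[h]$ and $l\in[r]$, and Even owns only $e$.

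| Vertex | Priority | Successors |
|---|---|---|
| $e$ | $2h$ | all $c_j$ |
| $c_j$ | $2h$ | $z$, and $u_{i,f(j,i)}$ for every $i$ |
| $u_{i,l}$ | $2h$ | $a_i$ |
| $a_i$ | $2i-1$ | $b_i$, and also $e$ if $i=q$ |
| $b_i$ | $2i-2$ | $e$ |
| $z$ | $0$ | all $a_i$ |

The leaves of the SPM tree are $\{0,1\}^h$. Write $\mu_i=1^i0^{h-i}$.

The first part of the run has phases $i=1,\dots,h$. In phase $i$, lift $b_i$ to $\mu_{i-1}$ if $i>1$. Then lift $a_i$ with witness $b_i$, all $u_{i,l}$, all $c_j$, and $e$, each to $\mu_i$. This part of the log does not depend on $q$.

Now $\rho(e)=1^h$. In the second part, lift $a_q$ to $\top$ with witness $e$. Then lift $z$, all $c_j$ with witness $z$, the vertex $e$, all $b_i$, the remaining $a_i$, and all $u_{i,l}$, each to $\top$. This completes the run, and this part of the log does not depend on $f$.

Odd wins everywhere, and a positional winning strategy must move from every $c_j$ to $u_{q,f(j,q)}$. Otherwise Even always chooses this $c_j$, and closes a cycle whose least priority is that of $z$ or of some $b_i$.

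The observer's state after the first part thus determines $f(j,q)$ for all $j$ and $q$. So there are at least $r^{kh}$ such states. ∎

For fixed $\varepsilon>0$ and $3\le d\le n^{1-\varepsilon}$, the memory of Algorithm 1 is therefore optimal among log observers, up to a constant factor.

### 4.2 Play values

Gazda and Willemse [7] define the value $\theta(\pi)$ of a play to be $\top$ if Odd wins it. Otherwise $\theta(\pi)\in\mathbb N^h$, and its $i$-th entry counts the occurrences of priority $2i-1$ before any smaller priority appears. They show that the final SPM measure is the value of the game in which Odd maximises $\theta$ lexicographically. The observer's tables contain an optimal strategy for this game too.

**Theorem 3.** *For the measure $\rho$ reached by any run of SPM, Odd has a strategy with $h$ memory states that ensures $\theta(\pi)\ge\rho(v)$ from every vertex $v$. For every $h\ge1$, some game with priorities at most $2h$ requires $h$ states.*

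*Proof.* Let $\sigma_0$ follow $s_0$ on $D$ and play arbitrarily elsewhere. For $i\ge1$, call $w$ an *$i$-stop* if either

- $\gamma_i(w)$ is least in $T_i$, or
- $\mathcal P(w)<2i$, and $\rho(w)|_i$ is $\top$ or ends in 0.

Let $\sigma_i$ follow $s_i$ until the first $i$-stop, and continue from there as $\sigma_{i-1}$. Vertices that are not $i$-stops have priority at least $2i-1$, and $\sigma_i$ is well defined by (I4).

We claim that $\sigma_i$ ensures $\theta(\pi)|_i\ge\gamma_i(v)$ from $v$. For $i=0$ this is Theorem 1. Let $i\ge1$. A play without an $i$-stop either visits priority $2i-1$ infinitely often or eventually stays in $G_i$, so Odd wins it.

Otherwise, let $w$ be the first $i$-stop, preceded by $\ell$ occurrences of priority $2i-1$. If $\rho(w)=\top$, Odd wins by induction. If not, $\gamma_i(w)=\rho(w)|_i=(x,0)$ for some $x$. The prefix before $w$ does not affect the first $i-1$ entries of $\theta$. So induction and (I1) give $\theta(\pi)|_i\ge(x,\ell)$.

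Along this prefix, $\gamma_i$ can decrease only on leaving a vertex of priority $2i-1$, by (I2). Such a vertex has value $(x',a)$ with $a\ge1$, and the next vertex has value at least $(x',a-1)$, by Lemma 1(b). Working backwards from $w$ gives $\gamma_i(v)\le(x,\ell)$, which proves the claim.

The strategy $\sigma_h$ only remembers the current index $i$. We may let it follow $s_0$ on $D$ in every state, since this wins. State 0 prescribes nothing outside $D$, so it can then be merged with state 1. This leaves $h$ states.

For the lower bound, take the game in the proof of Theorem 2 with $k=r=1$, and delete $z$ and the edge $a_q\to e$. (A similar arrangement of loops around a hub is used in [6].) The first part of the run gives $\rho(c_1)=1^h$. Even wins every play, and each entry of $\theta$ is at most 1. To achieve $1^h$, Odd must therefore visit every $a_i$, which takes $h$ different moves at $c_1$. ∎

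## 5 Strategy construction for succinct progress measures

Order binary strings by $0s<\varepsilon<1s$, and by $bs<bs'$ iff $s<s'$. Add a symbol $*$ below all strings, and let $g=\lceil\log_2\eta\rceil$. The leaves of the *succinct tree* are the $h$-tuples

$$(s_1,\dots,s_i,*,\dots,*),\qquad 0\le i\le h,$$

whose strings have total length at most $g$. Its nodes are their prefixes. This is the domain of [11], with short tuples padded by $*$. The lift operator of [11] has a shortcut for self-loops, and otherwise agrees with ours after reversing the priorities.

### 5.1 Capacity

We isolate the property of this tree that we need. The hierarchical structure of the standard universal trees is also exploited, for a different purpose, in [8].

A *block* is a possibly empty sequence of consecutive children of a node, not including the first child. The *main block* of an inner node consists of all its children except the first.

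**Definition 1.** Capacities are assigned inductively.

- Every block has capacity 0, and every leaf has every capacity.
- An inner node has capacity $k$ if its main block does.
- A block $F_L\,c\,F_R$ has capacity $a+b+1$ if the blocks $F_L$ and $F_R$ have capacities $a$ and $b$, and the node $c$ has capacity $a+b+1$.

**Lemma 4.** *The root of the succinct tree has capacity $2^{g+1}-1\ge\eta$.*

*Proof.* Consider the block of children of a node whose last string extends $s$, where $j$ bits remain available after $s$. It splits into the extensions of $s0$, the child $s$, and the extensions of $s1$. The outer parts are blocks of the same kind with $j-1$ bits available, or are empty if $j=0$. The child $s$ is a leaf, or its main block is of the same kind with $j$ bits available. By induction on height and on $j$, the block has capacity $2^{j+1}-1$. ∎

### 5.2 Certificates

Fix a run, not necessarily complete. For $\alpha\in T_h$, let $\tau(v,\alpha)$ be the first time $t$ with $\rho_t(v)\ge\alpha$, or $\infty$ if there is none.

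The leaves below a node or block form an interval $[\alpha,\beta)$ of $T_h$. An empty part $F_L$ or $F_R$ is assigned the empty interval at the corresponding end of the interval of $c$.

**Definition 2.** A *certificate* for an interval $[\alpha,\beta)$ and a set $S\subseteq V$ assigns to each $v\in S$ a *date* $\delta(v)\in\mathbb N\cup\{\infty\}$. If the date is finite, it also selects a step $\lambda(v)$ that lifts $v$, and we call the edges from $v$ to $W_{\lambda(v)}$ *selected*. We require:

- (C1) $\delta(v)\le\tau(v,\beta)$ for all $v\in S$.
- (C2) For each selected edge $v\to w$, we have $\tau(w,\alpha)\le\delta(v)$. If $w\in S$, then also $\delta(w)\le\delta(v)$.
- (C3) Every cycle of selected edges is odd.

By (C2), the date is constant along a cycle of selected edges. Vertices that jump over the interval are easy to add to a certificate.

**Lemma 5.** *Let $[\alpha,\beta)$ be the interval of a block, and let $S'\subseteq S$. Suppose that each $v\in S\setminus S'$ satisfies $\tau(v,\alpha)=\tau(v,\beta)$, and that $\tau(w,\beta)<t$ for all $w\in W_t$ whenever this common time $t$ is finite. Then any certificate for $S'$ extends to $S$ by putting $\delta(v)=\lambda(v)=\tau(v,\beta)$ on $S\setminus S'$.*

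*Proof.* Condition (C1) is clear. A selected edge $v\to w$ with $v\in S\setminus S'$ has $\tau(w,\alpha)\le\tau(w,\beta)<\delta(v)$. If $w\in S$, then (C1) gives $\delta(w)<\delta(v)$. A selected edge from $v\in S'$ to $w\in S\setminus S'$ has $\delta(w)=\tau(w,\alpha)\le\delta(v)$. So (C2) holds, and no cycle meets $S\setminus S'$. ∎

### 5.3 Existence of certificates

The idea is to split a block $F_L\,c\,F_R$ in time. While few vertices have passed $c$, the part $F_R$ is large enough to certify them. From the moment when too many have passed, those left behind are few enough for $F_L$. Their certificate is then combined with one for $c$.

**Proposition 2.** *Let $S$ contain at most $k$ vertices of odd priority. A certificate for $S$ exists*

1. *for every node of depth $i$ and capacity $k$, provided $S\subseteq V_{\ge2i}$;*
2. *for every block of capacity $k$ with nodes of depth $i$, provided $S\subseteq V_{\ge2i-1}$.*

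*Proof.* We use induction on height and, for blocks, on length. Let $[\alpha,\beta)$ be the interval in question.

*No odd priorities in $S$.* Put $\delta(v)=\lambda(v)=\tau(v,\beta)$, which is positive because $\beta$ is not the least leaf. By Lemma 1(a), each selected edge $v\to w$ has $\tau(w,\beta)<\delta(v)$. Thus (C1) and (C2) hold, and there are no cycles. This case covers leaves and capacity 0.

*An inner node.* Take a certificate for the main block and $S\cap V_{\ge2i+1}$. A vertex of priority $2i$ never has a measure inside the main block. So Lemma 1(a) and Lemma 5 let us add these vertices. Lowering the left end of the interval to $\alpha$ only weakens (C2).

*A block $F_L\,c\,F_R$ with $k=a+b+1$.* Let $[\alpha',\beta')$ be the interval of $c$, and put $r(v)=\tau(v,\beta')$. Let $t^*$ be the $(b+1)$-st smallest finite value of $r$ on the odd-priority vertices of $S$, or $\infty$ if there are fewer such values. Define

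$$
R=\{v\in S:r(v)<t^*\},\qquad
L=\{v\in S:r(v)>t^*\},\qquad
M=S\cap V_{\ge2i}.
$$

Then $R$ has at most $b$ vertices of odd priority, and $L$ has at most $a$. By induction there are certificates

- $(\delta_R,\lambda_R)$ for $[\beta',\beta)$ and $R$;
- $(\delta_L,\lambda_L)$ for $[\alpha,\alpha')$ and $L$;
- $(\delta_M,\lambda_M)$ for $[\alpha',\beta')$ and $M$.

Put $\delta_R=\infty$ outside $R$ and $\delta_L=\infty$ outside $L$. For $v\in S$ of priority $2i-1$, put $\delta_M(v)=\lambda_M(v)=r(v)$. Then $\delta_M\le r$ on all of $S$. Now define

$$
\delta(v)=
\begin{cases}
\delta_R(v)&\text{if }\delta_R(v)<t^*,\\
\max\{t^*,\min\{\delta_M(v),\delta_L(v)\}\}&\text{otherwise}.
\end{cases}
$$

A vertex of finite date has *type $R$* in the first case. In the second case it has *type $M$* if $\delta_M(v)\le\delta(v)$, and *type $L$* otherwise. A vertex of type $X$ satisfies $\delta_X(v)\le\delta(v)$, and we put $\lambda(v)=\lambda_X(v)$.

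For every $w\in S$ we have

$$\delta(w)\le\max\{t^*,\min\{\delta_M(w),\delta_L(w)\}\}.\tag{3}$$

If $w\notin L$, then $\delta_M(w)\le r(w)\le t^*$, so

$$\delta(w)\le t^*\qquad\text{for }w\in S\setminus L.\tag{4}$$

If $w\in L$, then $\delta_L(w)\le\tau(w,\alpha')$. Together with (3) and (4), this gives

$$\delta(w)\le\max\{t^*,\tau(w,\alpha')\}\qquad\text{for all }w\in S.\tag{5}$$

*Verification of (C1).* If $\tau(v,\beta)<t^*$, then $v\in R$ and $\delta(v)=\delta_R(v)\le\tau(v,\beta)$. Otherwise (C1) follows from (5).

*Verification of (C2).* Let $v\to w$ be selected.

- Let $v$ have type $R$. Then $\tau(w,\alpha)\le r(w)\le\delta(v)<t^*$. If $w\in S$, it follows that $w\in R$, so $\delta(w)=\delta_R(w)\le\delta(v)$.
- Let $v$ have type $M$. Then $\tau(w,\alpha')\le\delta_M(v)\le\delta(v)$. This follows from (C2) for $c$ if $v\in M$, and from Lemma 1(b) with $x=c$ if $\mathcal P(v)=2i-1$. In particular $\tau(w,\alpha)\le\delta(v)$. If $w\in S$, then (5) and $t^*\le\delta(v)$ give $\delta(w)\le\delta(v)$.
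- Let $v$ have type $L$. Then $\tau(w,\alpha)\le\delta_L(v)\le\delta(v)$. If $w\in L$, then $\delta_L(w)\le\delta_L(v)$, and (3) gives $\delta(w)\le\delta(v)$. If $w\in S\setminus L$, use (4).

*Verification of (C3).* All vertices on a selected cycle have the same date $t$. If $t<t^*$, they all have type $R$, so the cycle is odd.

Let $t\ge t^*$. A cycle containing priority $2i-1$ is odd, so assume that the cycle lies in $M$. If a vertex $v$ on it has type $M$, its successor $w$ satisfies $\delta_M(w)\le\delta_M(v)\le t$, and also has type $M$. Hence the cycle is entirely of type $M$ or entirely of type $L$. It is odd by (C3) for the corresponding certificate. ∎

### 5.4 The extraction algorithm

**Theorem 4.** *Consider any run of $N$ lifts over a tree whose root has a capacity $k\ge\eta$. One can select a set $D$ containing all vertices of measure $\top$, and one lift of each vertex of $D$, such that $D$ is an Odd-dominion and the selected witnesses give a positional winning strategy on it. If the run is complete, $D$ is Odd's winning region.*

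*The selection depends only on the tree, the priorities and the sequence $(v_t,\rho_t(v_t))$. For the succinct tree, it can be computed from the stored log in time $O(n+N(d+\log\eta))$.*

*Proof.* Apply Proposition 2 to the root and $S=V$, and let $D$ be the set of vertices of finite date. Here $\beta=\top$. By (C1), $D$ contains all vertices of measure $\top$. The selected edges stay in $D$ by (C2), and their cycles are odd by (C3). Proposition 1 gives the claim about complete runs. The construction of $\delta$ and $\lambda$ never inspects an edge.

It remains to implement the construction on the succinct tree, using the splits from Lemma 4. Store the lifts of each vertex in an array, which is sorted both by time and by value. A call for a block with interval $[\alpha,\beta)$ receives, for each $v\in S$, the range of its lifts with values in the *closed* interval $[\alpha,\beta]$.

Before splitting the block, set aside the vertices whose range is empty. Such a vertex $v$ has $\tau(v,\alpha)=\tau(v,\beta)$. If this time is finite, that lift takes $v$ strictly above $\beta$. Then $\beta$ is the leftmost leaf of a node whose depth is that of the block's nodes, hence at most $\mathrm{dep}(v)$. By Lemma 1(b) and Lemma 5, these vertices can be added back afterwards.

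If no odd priority remains, use the first case of Proposition 2. Otherwise split the block. Let $K\ge1$ be the total length of the ranges. At most $K$ vertices remain, so $O(K)$ steps suffice to find the times $r(v)$, to obtain $t^*$ by linear-time selection, to form the ranges for the subcalls, and to combine their results. We also charge to this split the work that its subcalls do outside splits of their own, which is $O(K)$. The corresponding work at the root is $O(n+N)$.

Passing from one split to a nested one either uses up a bit or descends a level. So there are at most $h+g$ generations of splits. The blocks split in one generation have disjoint nonempty intervals, so any value lies in at most two of their closed intervals. The sum of $K$ over all splits is therefore at most $2N(h+g)$.

Finally, each comparison takes constant time after preprocessing. Write each logged leaf as a word of length $O(h+g)$, with a separator after each string. Mark those prefixes of which it is the least completion, using one backward scan. The leaves of a block share a prefix, and the next two symbols tell whether a leaf lies in $F_L$, in $c$ or its main block, or in $F_R$. The marks decide equality with the new boundaries $\alpha'$ and $\beta'$, while equality with $\beta$ is inherited from the caller. The preprocessing takes time $O(N(h+g))$. ∎

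The bound in Theorem 4 is the time needed to write down the $N$ values as words. In particular, one complete run over the succinct tree $T$, with any order of lifts, yields both winning strategies in time $O(m(d+\log\eta)|T|)$. No run over the dual tree is needed. That tree is governed by $n-\eta$ and may be much larger.

## 6 Conclusions and Future Work

We have shown that Odd's strategy can be derived without influencing the order of lifting.

1. For SPM it can be maintained online with constant-factor overhead. The memory used is asymptotically optimal among log observers when $3\le d\le n^{1-\varepsilon}$.
2. The same tables enforce the play values of [7] with $\lfloor d/2\rfloor$ memory states, and this number can be necessary.
3. For succinct progress measures the strategy can be extracted from the stored log in linear time.

Two questions remain open. We do not know whether an arbitrary succinct run can be observed in polynomial space with constant-factor overhead. We also do not know whether comparably fast extraction is possible over every universal tree, without the recursive structure of Definition 1.

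## References

1. M. Benerecetti, D. Dell'Erba, M. Faella and F. Mogavero. From quasi-dominions to progress measures. arXiv:2008.04232, 2020.
2. F. Bruse, M. Falk and M. Lange. The fixpoint-iteration algorithm for parity games. GandALF 2014. arXiv:1408.5961.
3. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
4. T. van Dijk and B. Rubbens. Simple fixpoint iteration to solve parity games. GandALF 2019. arXiv:1909.07659.
5. N. Fijalkow. An optimal value iteration algorithm for parity games. arXiv:1801.09618, 2018.
6. N. Fijalkow and M. Zimmermann. Parity and Streett games with costs. arXiv:1207.0663, 2012.
7. M. Gazda and T. A. C. Willemse. Strategy derivation for small progress measures. arXiv:1407.2149, 2014. See also: Improvement in small progress measures, arXiv:1509.07207.
8. D. Hausmann, M. Jurdziński and N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.
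9. M. Hofmann, C. Neukirchen and H. Rueß. Certification for μ-calculus with winning strategies. SPIN 2016.
10. M. Jurdziński. Small progress measures for solving parity games. STACS 2000.
11. M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. LICS 2017. arXiv:1702.05051.
12. K. Lehtinen, P. Parys, S. Schewe and D. Wojtczak. A recursive approach to solving parity games in quasipolynomial time. Logical Methods in Computer Science 18(1), 2022.
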